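# THE LIMITS OF ESTIMATING OPTIMAL PROFIT WITH MANY RESERVE PRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately $J$ past second-price auctions reveal the profit attainable with a separate reserve price in each of $T$ market segments. We assume bounded values, segments of comparable size, and a locally bounded density for the highest bid. Each segment's profit curve has $s+1$ bounded derivatives around a nondegenerate interior maximum, where $s\ge1$ is a known integer. We determine the minimax error up to constant factors for all $J$ and $T$. With two derivatives, the $\sqrt J$ rate that Coey, Larsen, Sweeney, and Waisman (2018) obtain for one reserve is uniformly attainable if and only if $T=O(J^{1/4}\log^2J)$. In general the threshold is $J^{1-\frac1{2s}-\frac1{2s+2}}(\log J)^{1+1/s}$. The lower bound holds even for a known number of symmetric, independent, regular bidders whose bids are all observed. The matching estimator uses only the segment and the two highest bids, and allows correlated values.

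## 1. Introduction

Online platforms can set a different reserve price for each product, keyword, or advertising slot. Before building such a system, a platform would like to know what it could earn at best. Afterwards, it would like to know how much its current reserves leave uncollected. Both questions concern the optimal profit, which is a single number however many reserves are involved.

Coey, Larsen, Sweeney, and Waisman (2018), henceforth CLSW, give an encouraging answer for one reserve. Their estimated reserve converges only at rate $J^{-1/3}$, yet their Theorem 3 shows that the estimated optimal profit converges at rate $J^{-1/2}$. The reason is that optimizing in sample inflates profit by only about $J^{-2/3}$. They go on to compute reserves by product and by the winner's type. With $T$ such segments, the same calculation suggests an inflation of about $(T/J)^{2/3}$ in each. These errors have the same sign, so they do not average out. We ask how far any estimator can extend the $\sqrt J$ conclusion.

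We answer this question for segments of comparable size, under uniform smoothness and curvature conditions stated in Section 2. With two derivatives, the number CLSW assume, and $T\le J/\log J$, the minimax error has order
$$
\frac1{\sqrt J}+\left(\frac{T}{J\log^2J}\right)^{2/3}.
$$
Bias correction can therefore improve on $(T/J)^{2/3}$ by a factor $(\log J)^{4/3}$, and no more. Recording the losing bids does not improve this worst-case rate. Neither does assuming symmetric independent values.

CLSW leave open what smoothing in the manner of Horowitz (1992) could achieve. With $s+1$ derivatives and $T\le J$, the best reserves lose profit of order $(T/J)^{2s/(2s+1)}$ in the worst case. For estimating optimal profit, we show that the corresponding exponent is $s(s+1)/(2s+1)$. The two agree at $s=1$ and then separate. As smoothness increases, a loss of $O(J^{-1/2})$ is achievable for at most about $J^{1/2}$ segments, whereas an estimation error of $O(J^{-1/2})$ becomes achievable for nearly $J$ segments.

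Our work is related to the literature on learning auctions from samples, including Cole and Roughgarden (2014) and Mohri and Medina (2016). Huang et al. (2018) show that, for one buyer with a monotone hazard rate, choosing a good price is easier than estimating its revenue. We find the opposite ordering when segments are numerous. The closest model is that of Xie et al. (2023), who prove that $J^{-2/3}$ is the minimax loss for one posted price under curvature and obtain a $(T/J)^{2/3}$ term for segmented pricing. Their minimax bounds concern the revenue earned. Zincenko (2026) develops inference for maximal revenue over a single reserve in ascending auctions. Lee et al. (2023) and Koch et al. (2026) estimate optimal policy values over finitely many actions by polynomial approximation. There the difficulty comes from nearly tied actions. Here each optimum is unique and curved, and the difficulty comes from the limited smoothness of the profit curve.

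Our methods draw on the literature on nonsmooth functionals. Moment-matching priors and unbiased estimation of trigonometric or polynomial approximations come from Lepski et al. (1999), Cai and Low (2011), Wu and Yang (2016), and Han et al. (2020). Combining several resolutions within one estimator has a precedent in Kerkyacharian and Picard (1996). Banerjee et al. (2019) show, in a different problem, how bias limits the averaging of cube-root estimators. To reach the exact rate, we combine these ideas with an approximation whose error cancels around the optimal reserve and an extrapolation across bandwidths.

## 2. Optimal Reserve Prices with Many Segments

We observe $J\ge3$ independent and identically distributed auctions run without a reserve. Record $j$ is $Z_j=(t_j,V_j^{(1)},V_j^{(2)})$, where $t_j\in\{1,\dots,T\}$ is the segment and $1\ge V_j^{(1)}\ge V_j^{(2)}\ge0$ are the two highest values. The seller's value is zero, so her profit at reserve $r$ is
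$$
\pi(Z,r)=\max\{r,V^{(2)}\}\,\mathbb 1(r\le V^{(1)}).
$$
Let $w_t=\Pr(t_j=t)$ and $p_t(r)=\mathbb E[\pi(Z_j,r)\mid t_j=t]$. Our target is
$$
\Pi^*=\sum_{t=1}^Tw_t\max_{r\in[0,1]}p_t(r).
$$

Fix an integer $s\ge1$ and a constant $B\ge1$, and let $I=[0.2,0.8]$. We impose the following conditions on every segment.

**Assumption 1.** *$1/(BT)\le w_t\le B/T$.*

**Assumption 2.** *On $I$, the conditional distribution of $V^{(1)}$ has a density bounded by $B$, and $p_t$ has $s+1$ continuous derivatives, each bounded in absolute value by $B$.*

**Assumption 3.** *$p_t$ attains its maximum at some $r_t^*\in[0.4,0.6]$, and $(r_t^*-r)p_t'(r)\ge(r-r_t^*)^2/B$ for $r\in I$.*

Let $\mathcal P$ be the class of distributions satisfying these assumptions. It permits correlation, asymmetry, and an unobserved random number of bidders. Let $\mathcal P_n\subset\mathcal P$ be the subclass in which $w_t=1/T$ and each auction in segment $t$ has $n$ bidders, whose values are independent draws from one regular distribution with a positive, infinitely differentiable density on $[0,1]$. When $n=1$ we set $V^{(2)}=0$.

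Our estimator starts from a consequence of Assumption 3. Write $y^+=\max\{y,0\}$.

**Observation 1.** *If $r_t^*\in[a,b]\subset I$, then $p_t(r_t^*)-p_t(a)=\int_a^b[p_t'(x)]^+dx$.*

**Remarks.** A segment may be a product, as in Section 4 of CLSW, or the type of the highest bidder, as in their Section 5. We assume no relationship between the distributions of different segments. On $\mathcal P_n$, the target $\Pi^*$ is also the revenue of the Myerson (1981) auction.

## 3. Properties of Estimated Optimal Profit

We first give the minimax error and its consequences for inference. We then compare estimating the optimal profit with earning it. Proofs are in the Appendix.

### 3.1. The Minimax Rate

Define
$$
L=\log J,\qquad q=\frac{TL}{J},\qquad h=\min\{1,q\}^{\frac1{2s+1}},\qquad A=h^s,\qquad M=1+\frac{L}{\log(e+q)},
$$
and let
$$
\zeta(J,T)=(A/M)^{s+1},\qquad \varepsilon(J,T)=J^{-1/2}+\zeta(J,T).
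$$
When $T\le J/\log J$, this simplifies to
$$
\varepsilon(J,T)\asymp\frac1{\sqrt J}+\left(\frac{T}{J(\log J)^{1+1/s}}\right)^{\frac{s(s+1)}{2s+1}}.\tag{1}
$$

**Theorem 1.** *For integers $s,n\ge1$ there are constants $B_0(s,n)$ and $c(s,n)>0$ with the following property. For all $B\ge B_0$, $J\ge3$, and $T\ge1$, every estimator $\hat\Pi$ satisfies*
$$
\sup_{P\in\mathcal P_n}\Pr\nolimits_P\left(|\hat\Pi-\Pi^*|\ge c\,\varepsilon(J,T)\right)\ge\tfrac14 .
$$
*This holds even if the estimator is randomized, knows $n$, and observes all $n$ values in every auction.*

The example behind Theorem 1 uses two perturbations of the uniform distribution. The first moves each segment's optimal reserve within a range of order $A$. Two populations of such movements are hard to distinguish if their moments agree up to order a large multiple of $M$. The second perturbation is a bump of width about $A/M$, which smoothness allows to have height about $(A/M)^{s+1}$. Optimal profit depends on how many optimal reserves land on the bump, and those moments do not determine that number.

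**Theorem 2.** *For each integer $s\ge1$ and each $B\ge1$ there is a constant $C(s,B)$ such that, for all $J\ge3$ and $T\ge1$, the estimator of Section 4 satisfies*
$$
\sup_{P\in\mathcal P}\mathbb E_P|\hat\Pi-\Pi^*|\le C\,\varepsilon(J,T).
$$

Let
$$
T_s(J)=J^{1-\frac1{2s}-\frac1{2s+2}}(\log J)^{1+1/s}.
$$
Substituting into $\varepsilon$ gives two boundaries.

**Corollary 1.** *Let $B\ge B_0(s,1)$ and $J\to\infty$. Uniformly over $\mathcal P$, an error of $O_p(J^{-1/2})$ is attainable if and only if $T=O(T_s(J))$. Uniformly consistent estimation is possible if and only if $T\le J^{1+o(1)}$.*

The same boundaries apply to the gain over a no-reserve auction, $\Pi^*-\mathbb EV^{(2)}$, because a sample mean estimates the second term at rate $J^{-1/2}$. Below the first boundary, one can match to first order the sample average that uses the true optimal reserves.

**Theorem 3.** *If $T=o(T_s(J))$, the sample split in Section 4 can be chosen so that, uniformly over $\mathcal P$,*
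$$
\sqrt J(\hat\Pi-\Pi^*)=\frac1{\sqrt J}\sum_{j=1}^J\left[\pi(Z_j,r^*_{t_j})-\Pi^*\right]+o_p(1).
$$
*In particular, $\sqrt J(\hat\Pi-\Pi^*)\xrightarrow{d}N(0,\sigma^2)$ along any sequence in which $\operatorname{Var}\pi(Z_j,r^*_{t_j})\to\sigma^2$.*

### 3.2. Comparison with Revenue Performance

The next result uses standard arguments, and we include it as a benchmark. For $s=1$ its rate agrees with Xie et al. (2023).

**Theorem 4.** *If $B\ge B_0(s,1)$, then, with constants depending only on $s$ and $B$,*
$$
\inf_{\hat r_1,\dots,\hat r_T}\ \sup_{P\in\mathcal P}\ \mathbb E_P\Big[\Pi^*-\sum_tw_tp_t(\hat r_t)\Big]\asymp\min\{1,T/J\}^{\frac{2s}{2s+1}}.
$$

TABLE 1. Largest order of $T$ compatible with worst-case accuracy $O(J^{-1/2})$

| Derivatives of $p_t$ | Earning $\Pi^*$ | Estimating $\Pi^*$ |
|---|---|---|
| 2 | $J^{1/4}$ | $J^{1/4}(\log J)^2$ |
| 3 | $J^{3/8}$ | $J^{7/12}(\log J)^{3/2}$ |
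| 4 | $J^{5/12}$ | $J^{17/24}(\log J)^{4/3}$ |
| $s+1$ | $J^{\frac12-\frac1{4s}}$ | $T_s(J)$ |

Suppose a platform chooses reserves on half of its data and reports their average profit on the other half. The bias of this report is the expected loss of those reserves. It therefore loses uniform $\sqrt J$ accuracy beyond the middle column, however the reserves are chosen. The estimator below reaches the last column.

## 4. Computing the Estimator

We describe a procedure that uses $J$ auctions to produce deliberately low reserves $a_t$ and an estimate $\hat S$ of their shortfall,
$$
S=\Pi^*-\sum_tw_tp_t(a_t).
$$
The final estimator runs this procedure on the first $J'$ auctions, with $J'$ in place of $J$, and returns
$$
\hat\Pi=\hat S+\frac1{J-J'}\sum_{j>J'}\pi(Z_j,a_{t_j}).\tag{2}
$$
For Theorem 2 we take $J'=\lfloor J/2\rfloor$, and return zero if $J<6$. The procedure has a small constant $\gamma\in(0,1)$ and an integer $D\ge0$, both chosen in Appendix A.2.

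**Subsamples.** Draw two independent Poisson variables with mean $J/4$ and take disjoint subsamples of those sizes. If their sum exceeds $J$, set all reserves to $0.3$ and $\hat S=0$. Write $m=J/(4T)$ and $I_0=[0.3,0.7]$.

**Preliminary reserves.** Fix a smooth kernel $\varphi$ supported in $[-0.1,0.1]$, with integral one and vanishing moments of orders $1,\dots,s-1$. Put $\varphi_b(u)=b^{-1}\varphi(u/b)$. For $x\in I_0$ and $0<b\le1$, define the smoothed marginal profit
$$
\kappa_b(x,Z)=\int_{V^{(2)}}^{V^{(1)}}\varphi_b(r-x)\,dr-V^{(1)}\varphi_b(V^{(1)}-x).
$$
Let $b_0=\min\{1,T/J\}^{1/(2s+1)}$. Scan $I_0$ upward from $0.3$ on a grid of spacing $b_0^s$. Let $\tilde r_t$ be the first point where the sum of $\kappa_{b_0}(x,Z)$ over segment $t$ of the first subsample is nonpositive, or $0.7$ if there is none. Set
$$
\Lambda=\min\{1,AJ^\gamma\},\qquad W_t=[\tilde r_t-\Lambda,\tilde r_t+\Lambda]\cap I_0,\qquad a_t=\min W_t .
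$$

**Approximating the positive part.** Let $K=\gamma L/\log(e+q)$. If $K<1$, return $\hat S=0$. Otherwise put $\delta=A/K$ and $Y=4B^2\Lambda$. Fix an even, real Schwartz function $\psi$ whose Fourier transform takes values in $[0,1]$, equals one near zero, and vanishes outside $[-1,1]$. Let $Q$ be the convolution of the triangle $\tau(y)=(Y-|y-Y|)^+$ with $\delta^{-1}\psi(\cdot/\delta)$. A centered triangle has a nonnegative Fourier transform, so Fourier inversion gives a known function $\check Q$ with
$$
Q(y)=\int_{-1/\delta}^{1/\delta}\check Q(\omega)e^{i\omega y}d\omega,\qquad \int|\check Q|\le Y.\tag{3}
$$

**Extrapolating across bandwidths.** Let $\kappa^{(j)}=\kappa_{h2^{-j}}$ for $j\ge1$. Let $\kappa^{(0)}=\kappa_h$ if $q\le1$, and $\kappa^{(0)}=0$ otherwise. For complex $z$, put
$$
\kappa^{[z]}=\kappa^{(0)}+\sum_{j=1}^Dz^j\big(\kappa^{(j)}-\kappa^{(j-1)}\big).
$$
Let $U_t(x,\omega)$ be the sum of the coefficients of $z^0,\dots,z^D$ in the polynomial
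$$
\prod_Z\Big(1+\frac{i\omega}{m}\kappa^{[z]}(x,Z)\Big),\tag{4}
$$
where the product runs over segment $t$ of the second subsample. For small $|z|$, the noisy narrow bandwidths receive little weight. Summing the coefficients extrapolates to $z=1$, where smoothing bias is small. Finally, $\hat S$ is the projection onto $[0,1]$ of
$$
\frac1T\sum_t\operatorname{Re}\int_{W_t}\int_{-1/\delta}^{1/\delta}\check Q(\omega)U_t(x,\omega)\,d\omega\,dx.\tag{5}
$$

## 5. Conclusion

Under Assumptions 1–3, the $\sqrt J$ accuracy that CLSW establish for one reserve extends to order $T_s(J)$ reserves and no further. The limit persists with complete bid data and regular, symmetric bidders. These are worst-case statements, and restrictions linking the segments could permit faster rates. Our estimator requires $s$ and $B$ to be known, and its constants are not tuned for practical use. Adapting to unknown smoothness and allowing very unequal segments are left open.

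## Appendix A. Proofs

Positive constants $c$ and $C$ may change between occurrences. They never depend on $J$, $T$, or the distribution.

### A.1. Proof of Theorem 1

Constants in this subsection depend only on $s$ and $n$.

**A family of distributions.** With $n$ independent values drawn from $F$, expected profit is
$$
p(r;F)=r[1-F(r)^n]+\int_r^1H(F(v))\,dv,\tag{6}
$$
where $H(u)=1-u^n-nu^{n-1}(1-u)$ is nonincreasing on $[0,1]$. Thus $p(r;F)$ depends only on $F$ restricted to $[r,1]$, is nonincreasing in $F$, and is Lipschitz in $F$ for the supremum norm. Writing $f=F'$, we have
$$
p'(r;F)=nF(r)^{n-1}\Phi_F(r),\qquad\Phi_F(r)=1-F(r)-rf(r).
$$

Call $F$ *admissible* if $F(v)-v$ is infinitely differentiable, is supported in $[0.3,0.7]$, and has derivatives of orders $0,\dots,s+1$ bounded by $1/100$. Such an $F$ is regular, because its virtual value has derivative $2+(1-F)f'/f^2>0$. Also $-3\le\Phi_F'\le-1$ and $|\Phi_F(1/2)|\le0.015$. Hence the optimal reserve is the unique zero of $\Phi_F$, and it lies in $[0.48,0.52]$. For sufficiently large $B_0(s,n)$, any assignment of admissible distributions to equally likely segments belongs to $\mathcal P_n$.

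Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-0.1,0.1]$ and vanishes outside $[-0.2,0.2]$. Write $x=v-1/2$. For $u\in[-1,1]$, $\iota\in\{0,1\}$, and $d\in(0,1]$, define
$$
F_{u,\iota}(v)=v-\alpha uAx\,\chi(x/h)-\iota\alpha d^{s+1}\chi(x/d).\tag{7}
$$
Since $A=h^s$, all these distributions are admissible for a small constant $\alpha\le1/10$. Let $\Psi_\iota(u)=\max_rp(r;F_{u,\iota})$, which is continuous in $u$.

Put $y=\alpha uA$. For $|x|\le h/10$, we have $\Phi_{F_{u,0}}(v)=-2x+y(2x+1/2)$. The optimal reserve under $F_{u,0}$ is therefore
$$
\frac12+\frac{y}{4(1-y)}.\tag{8}
$$

**Lemma 1.** *For every integer $k\ge1$, one can choose $d$ and $\iota$ so that the uniform distance on $[-1,1]$ between $\Psi_\iota$ and every polynomial of degree at most $k$ is at least $c(A/k)^{s+1}$.*

*Proof.* Let $\Delta=\Psi_1-\Psi_0$. By (6), $0\le\Delta\le C_1d^{s+1}$. Evaluating (6) at $r=1/2$, which is optimal for $F_{0,0}$, gives
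$$
\Delta(0)\ge\tfrac12\left[2^{-n}-(\tfrac12-\alpha d^{s+1})^n\right]\ge c_1d^{s+1}.\tag{9}
$$
The constants $c_1\le C_1$ do not depend on $d$. Set $u_1=c_1/(16C_1k)$ and $d=\alpha Au_1$.

At $u=u_1$, the reserve (8) is at least $1/2+d/4$. The distributions $F_{u_1,0}$ and $F_{u_1,1}$ agree above $1/2+d/5$. They therefore have the same zero of $\Phi$ and the same optimal profit, so $\Delta(u_1)=0$.

Suppose a polynomial $P$ of degree at most $k$ satisfies $\|P-\Delta\|_\infty\le c_1d^{s+1}/4$. Then $P(0)-P(u_1)\ge c_1d^{s+1}/2$ and $\|P\|_\infty\le2C_1d^{s+1}$. Bernstein's polynomial inequality, $|P'(u)|\le k\|P\|_\infty/\sqrt{1-u^2}$, gives
$$
P(0)-P(u_1)\le4kC_1d^{s+1}u_1=c_1d^{s+1}/4,
$$
a contradiction. So one of $\Psi_0,\Psi_1$ has distance at least $c_1d^{s+1}/8$ from these polynomials. ∎

Fix this choice and drop the index $\iota$. We use the following consequence of the Hahn–Banach and Riesz theorems, as in Lepski et al. (1999). If a continuous function on $[-1,1]$ has distance $E>0$ from the polynomials of degree at most $k$, there are two probability measures with equal moments through order $k$ under which its expectations differ by $2E$. We obtain such measures $\nu_0,\nu_1$ with
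$$
\Gamma:=\int\Psi\,d\nu_1-\int\Psi\,d\nu_0\ge c(A/k)^{s+1}.
$$
Form two priors by drawing $u_1,\dots,u_T$ independently from $\nu_0$, or independently from $\nu_1$, and assigning $F_{u_t}$ to segment $t$.

**The priors are hard to distinguish.** The density of $F_u$ has the form $f_0+u\dot f$. For small $\alpha$,
$$
\lambda:=\int\dot f^2/f_0\le C\alpha^2A^2h\le\min\{1,q\}.
$$
Let $\nu=\nu_1-\nu_0$. Consider $N$ values from one segment, and let $\mathrm{TV}_N$ be the total variation distance between their two mixture distributions. By Cauchy–Schwarz, for every $\Theta\ge1$,
$$
\begin{aligned}
4\,\mathrm{TV}_N^2&\le\iint(1+\lambda uu')^N\nu(du)\nu(du')\\
&=\sum_{\ell>k}\binom N\ell\lambda^\ell\Big(\int u^\ell d\nu\Big)^2\le4\Theta^{-k}(1+\Theta\lambda)^N.
\end{aligned}
$$
The segment labels have the same distribution under both priors. Given the labels, segments are independent. The number of values in each segment is $n$ times a Binomial$(J,1/T)$ variable. Summing over segments and averaging over labels, the distance between the two distributions of the whole dataset is at most
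$$
T\,\Theta^{-k/2}\exp\Big(\frac JT\big[(1+\Theta\lambda)^n-1\big]\Big).
$$
Take $\Theta=(e+q)^{1/n}$. Then $(1+\Theta\lambda)^n-1\le Cq$, both for $q\le1$ and for $q>1$. The distance is therefore at most $Te^{CL}(e+q)^{-k/(2n)}$. Since
$$
\log T\le L+\log(e+q)=M\log(e+q),
$$
it is at most $1/4$ when $k=\lceil C_2M\rceil$ for a large constant $C_2$. With this choice, $\Gamma\ge c\zeta$.

**The targets are separated.** Suppose first that $\zeta\ge C_3J^{-1/2}$, for a large constant $C_3$. Since $\zeta\le1$, this implies $J\ge C_3^2$. By (6) and (7), $\Psi$ varies by at most $Ch^{s+1}$. Under either prior, $\Pi^*=T^{-1}\sum_t\Psi(u_t)$ has standard deviation at most
$$
Ch^{s+1}/\sqrt T\le C\sqrt{hL/J}.
$$
If $hL\le1$, this is at most $C\zeta/C_3$. If $hL>1$, then $\zeta\ge(2L^{s+1})^{-(s+1)}$, while the standard deviation is at most $C\sqrt{L/J}$. In both cases, a large $C_3$ makes it at most $\Gamma/12$. By Chebyshev's inequality, $\Pi^*$ is within $\Gamma/4$ of its prior mean with probability at least $7/8$.

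Test between the priors by comparing $\hat\Pi$ with the midpoint of the two means. The error probabilities sum to at least $3/4$, so one is at least $3/8$. Under that prior, $|\hat\Pi-\Pi^*|\ge\Gamma/4$ with probability at least $1/4$. This proves the theorem in the present case.

If $\zeta<C_3J^{-1/2}$, use either $F(v)=v$ or $F(v)=v-\alpha'J^{-1/2}\chi(v-1/2)$ in every segment. As in (9), the targets differ by at least $c\alpha'J^{-1/2}$. The chi-squared divergence between the datasets is at most $(1+C\alpha'^2/J)^{nJ}-1$. For a small constant $\alpha'$, their total variation distance is at most $1/4$, and the same test completes the proof. ∎

### A.2. Proof of Theorem 2

We show that the procedure of Section 4 satisfies
$$
\mathbb E|\hat S-S|\le C\big[J^{-1/2-\eta/4}+\zeta(J,T)\big],\qquad\eta=\frac1{4(2s+1)}.\tag{10}
$$

The subsample sizes sum to more than $J$ with probability at most $e^{-J/6}$. Since $S,\hat S\in[0,1]$, we may analyze the procedure as if further independent auctions were available on that event. The records in each segment and subsample then form independent Poisson processes. Their intensities are $m\mu_t$, where $\mu_t$ is $Tw_t$ times the conditional distribution of $Z$ in segment $t$.

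Let $g_t=Tw_tp_t'$. On $I$, the function $g_t$ and its first $s$ derivatives are bounded by $B^2$, and
$$
(r_t^*-x)g_t(x)\ge(x-r_t^*)^2/B^2.\tag{11}
$$
Integration by parts gives $\kappa_b(x,Z)=-\int\pi(Z,r)\varphi_b'(r-x)dr$, and hence $\int\kappa_b\,d\mu_t=\int g_t(r)\varphi_b(r-x)dr$. Taylor's theorem and the density bound now yield, for $x\in I_0$,
$$
\Big|\int\kappa_b\,d\mu_t-g_t(x)\Big|\le Cb^s,\qquad|\kappa_b|\le\frac Cb,\qquad\int\kappa_b^2\,d\mu_t\le\frac Cb.\tag{12}
$$

**Lemma 2.** *If $T\le J$, then $\Pr(|\tilde r_t-r_t^*|>yb_0^s)\le Ce^{-cy^2}$ for all $y\ge0$.*

*Proof.* Consider a grid point $x$ at distance $\ell b_0^s\le1$ from $r_t^*$, where $\ell$ exceeds a large constant. By (11) and (12), the mean of $m^{-1}\sum_Z\kappa_{b_0}(x,Z)$ has the sign of $r_t^*-x$ and magnitude at least $c\ell b_0^s$. Its variance and its individual summands are bounded by $C/(mb_0)$. By Bernstein's tail inequality for Poisson sums, it fails to have that sign with probability at most
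$$
2\exp(-c\ell^2mb_0^{2s+1})=2\exp(-c\ell^2/4).
$$
If $|\tilde r_t-r_t^*|>yb_0^s$ and $y$ is large, such a failure occurs at some grid point with $\ell\ge y-1$. Sum over these points. Bounded $y$ is covered by increasing $C$. ∎

Call $W_t$ *good* if it contains $[r_t^*-\Lambda/10,r_t^*+\Lambda/10]$. If $\Lambda=1$, every window is good. Otherwise $T\le J$ and $\Lambda\ge b_0^sJ^\gamma$. By Lemma 2, some window then fails to be good with probability at most $CJ\exp(-cJ^{2\gamma})\le C/J$.

Condition on a first subsample for which all windows are good. Then $|g_t|\le2B^2\Lambda=Y/2$ on $W_t$, and Observation 1 gives
$$
S=\frac1T\sum_t\int_{W_t}g_t(x)^+dx.
$$
If $K<1$, either $J$ is bounded or $\zeta$ is bounded away from zero, and (10) is immediate. We therefore assume $K\ge1$, so that $K\asymp M$ and $\delta^{s+1}\asymp\zeta$.

**Lemma 3.** *For a good window, $\left|\int_{W_t}[Q(g_t(x))-g_t(x)^+]\,dx\right|\le C\delta^{s+1}$.*

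*Proof.* Define
$$
\mathcal E(y)=\int(y-u)^+\psi(u)\,du-y^+=\int_{|y|}^\infty(u-|y|)\psi(u)\,du.
$$
This function is even and decays faster than every power. Its odd moments vanish by symmetry. For even $\ell\ge0$,
$$
\int y^\ell\mathcal E(y)\,dy=\frac{\int u^{\ell+2}\psi(u)\,du}{(\ell+1)(\ell+2)}=0,
$$
because the Fourier transform of $\psi$ is constant near zero.

Since $1/J\le\delta\le1$, the definition of $\Lambda$ gives $\delta/\Lambda\le\delta^\gamma$. A sufficiently high fixed power of $\delta/\Lambda$ is thus at most $\delta^s$. For $|y|\le Y/2$, the functions $\tau(y-u)$ and $(y-u)^+$ agree when $|u|\le Y/2$, and otherwise differ by at most $2|u|$. The rapid decay of $\psi$ gives
$$
Q(y)-y^+=\delta\,\mathcal E(y/\delta)+O(\delta^{s+1}).
$$
By (11) and the rapid decay of $\mathcal E$, we also have $\delta\,\mathcal E(g_t(x)/\delta)=O(\delta^{s+1})$ for $x\in I$ with $|x-r_t^*|\ge c\Lambda$. It therefore suffices to bound the integral of $\delta\,\mathcal E(g_t/\delta)$ over $\mathcal N=\{x:|x-r_t^*|\le1/(10B^4)\}$.

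For $s=1$, (11) bounds the absolute value of this integral by
$$
C\delta\int(1+|x-r_t^*|/\delta)^{-2}dx\le C\delta^2.
$$
For $s\ge2$, (11) and the bound on $g_t''$ give $g_t'\le-1/(2B^2)$ on $\mathcal N$. Changing variables turns the integral into
$$
\int_{g_t(\mathcal N)}\delta\,\mathcal E(y/\delta)\,|(g_t^{-1})'(y)|\,dy.
$$
The domain contains $[-c,c]$, and the Jacobian has $s-1$ bounded derivatives. Write the Jacobian as its Taylor polynomial of degree $s-2$ at zero plus $O(|y|^{s-1})$. The polynomial contributes zero over $\mathbb R$, and $O(\delta^{s+1})$ outside the domain. The remainder contributes $O(\delta^{s+1})$. ∎

**Lemma 4.** *Fix $1<R<2^s$ and $0<\rho_0<2^{-1/2}$, and let $\rho=\rho_0/\sqrt{\max\{1,q\}}$. There is $C_*=C_*(s,B,R,\rho_0)$, independent of $\gamma$ and $D$, such that for $x\in I_0$ and $|\omega|\le1/\delta$,*
$$
\big|\mathbb EU_t(x,\omega)-e^{i\omega g_t(x)}\big|\le C_*e^{C_*K}R^{-D},\qquad
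\big(\mathbb E|U_t(x,\omega)|^2\big)^{1/2}\le C_*e^{C_*K}\rho^{-D}.
$$

*Proof.* Let $G_j=\int\kappa^{(j)}d\mu_t$, which is real. By (12), $|G_j-g_t(x)|\le CA2^{-js}$ for all $j\ge0$. This includes $j=0$ when $q>1$, since then $A=1$. The series
$$
G(z)=G_0+\sum_{j\ge1}z^j(G_j-G_{j-1})
$$
is analytic for $|z|<2^s$ and satisfies $G(1)=g_t(x)$. On $|z|\le R$, its imaginary part and those of its partial sums are bounded by $CA$.

For any bounded complex function $\phi$, a Poisson process with intensity $m\mu_t$ satisfies
$$
\mathbb E\prod_Z(1+\phi(Z))=\exp\Big(m\int\phi\,d\mu_t\Big).\tag{13}
$$
The expected coefficients of (4) through degree $D$ are therefore those of $e^{i\omega G(z)}$. This function is bounded by $e^{CK}$ on $|z|=R$. By Cauchy's estimate, its coefficient of degree $\ell$ is at most $e^{CK}R^{-\ell}$ in modulus. Summing over $\ell>D$ proves the first claim.

Now let $|z|=\rho$. Applying (13) to squared moduli, the second absolute moment of (4) is at most
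$$
\exp\Big(CK+\frac{\omega^2}{m}\int|\kappa^{[z]}|^2d\mu_t\Big).
$$
If $q\le1$, then (12) and $\rho\sqrt2<1$ give $\int|\kappa^{[z]}|^2d\mu_t\le C/h$. If $q>1$, then $\kappa^{(0)}=0$ and $h=1$, so this integral is at most $C/q$. In both cases,
$$
\frac{\omega^2}{m}\int|\kappa^{[z]}|^2d\mu_t\le\frac{CK^2}{mq}=\frac{4CK^2}{L}\le4CK.
$$
By Cauchy's formula and Minkowski's inequality, the coefficient of degree $\ell$ in (4) has $L^2$ norm at most $e^{CK}\rho^{-\ell}$. Summing over $\ell\le D$ proves the second claim. ∎

Given the first subsample, the $T$ terms in (5) are independent. Each integrates $U_t$ against weights of total absolute mass at most $2\Lambda Y\le C\Lambda^2$, by (3). Projection onto $[0,1]$ cannot increase the error. Lemmas 3 and 4, together with the exceptional events above, give
$$
\mathbb E|\hat S-S|\le C\big(\zeta+J^{-1}+X\big),\qquad X=\Lambda^2e^{C_*K}\big(R^{-D}+\rho^{-D}T^{-1/2}\big).\tag{14}
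$$

It remains to choose the parameters. Let $\beta=s/(2s+1)$. Fix $R$ and $\rho_0$ close enough to $2^s$ and $2^{-1/2}$ that
$$
\beta':=\frac{\log R}{2\log(R/\rho_0)}\ge\beta-\eta/4.
$$
This fixes $C_*$. We require $(2+C_*)\gamma\le\eta/4$.

*Case $q\le1$.* Take $D=\lfloor\log T/(2\log(R/\rho_0))\rfloor$. Then $\rho^{-D}T^{-1/2}\le R^{-D}\le RT^{-\beta'}$. Since $T\le J$,
$$
X\le CJ^{\eta/2}A^2T^{-\beta}.
$$
If $T\le J^{1-3/(4s)}$, then
$$
A^2T^{-\beta}=L^{2\beta}(T/J^2)^\beta\le LJ^{-1/2-\eta}.
$$
If $T>J^{1-3/(4s)}$, then $A\ge(T/J)^\beta$ gives
$$
A^2T^{-\beta}\le A^{s+1}(J^{s-1}/T^s)^\beta\le A^{s+1}J^{-\eta}.
$$
Since $M\le2L$, either bound yields $X\le C(J^{-1/2-\eta/4}+\zeta)$.

*Case $q>1$.* Here $A=\Lambda=1$ and $T>J/L$. Take $D=\lceil(C_*+1)K/\log R\rceil$. Then
$$
e^{C_*K}R^{-D}\le e^{-K}\le C\zeta,\qquad e^{C_*K}\rho^{-D}\le e^{C'K\log(e+q)}=J^{C'\gamma},
$$
where $C'$ does not depend on $\gamma$. Require also that $C'\gamma\le1/4$. The second part of $X$ is then at most $\sqrt L\,J^{-1/4}\le C\zeta$.

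This proves (10). Given the first $J'$ auctions, the average in (2) has mean $\Pi^*-S$ and variance at most $1/(J-J')$. Finally, $\zeta(\lfloor J/2\rfloor,T)\le C\zeta(J,T)$ for $J\ge6$, and smaller $J$ is covered by the constant. ∎

### A.3. Proof of Theorem 3

For every fixed $\theta\in(0,1)$, (1) and $T=o(T_s(J))$ imply that the right side of (10), evaluated at $J'=\lfloor\theta J\rfloor$, is $o(J^{-1/2})$. At that sample size we also have $A\le(J')^{-2\eta}$ eventually. Since $\gamma<\eta$, it follows that $\Lambda\to0$. Both conclusions persist if $\theta=\theta_J$ tends to zero sufficiently slowly. With this choice, $J'=o(J)$ and $\hat S-S=o_p(J^{-1/2})$.

With probability tending to one, all windows are good, so $\max_t|a_t-r_t^*|\le2\Lambda$. For $r\le r'$,
$$
|\pi(Z,r)-\pi(Z,r')|\le r'-r+\mathbb 1(r\le V^{(1)}<r').
$$
By Assumption 2, the difference $\pi(Z_j,a_{t_j})-\pi(Z_j,r^*_{t_j})$ for $j>J'$ then has conditional second moment at most $C\Lambda$. Its conditional mean is $-S$. Its average over $j>J'$ is therefore $-S+o_p(J^{-1/2})$, and (2) becomes
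$$
\hat\Pi=\frac1{J-J'}\sum_{j>J'}\pi(Z_j,r^*_{t_j})+o_p(J^{-1/2}).
$$
Because $J'=o(J)$, replacing this average by the full-sample average changes it by $o_p(J^{-1/2})$. All bounds are uniform over $\mathcal P$. The normal limit follows from the Lindeberg central limit theorem for bounded variables. ∎

### A.4. Proof of Theorem 4

The upper bound is trivial for $T>J$. For $T\le J$, use $\tilde r_t$. Assumption 2 and Lemma 2 give
$$
\mathbb E[p_t(r_t^*)-p_t(\tilde r_t)]\le C\,\mathbb E(\tilde r_t-r_t^*)^2\le C(b_0^{2s}+e^{-J/6})\le Cb_0^{2s}.
$$

For the lower bound, take $n=1$ and use $F_{u,0}$ from (7), with $b_0$ and $b_0^s$ in place of $h$ and $A$. Give the segments independent uniform signs $u_t\in\{-1,1\}$. By (8), changing one sign moves that segment's optimal reserve by at least $c\alpha b_0^s$. The Kullback–Leibler divergence between the two resulting datasets is at most $C\alpha^2(J/T)b_0^{2s+1}\le C\alpha^2$. For a small constant $\alpha$, Pinsker's inequality bounds their total variation distance by $1/2$.

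Every rule therefore has $|\hat r_t-r_t^*|\ge cb_0^s$ with probability at least $1/4$, averaged over the signs. Each profit curve is unimodal on $[0,1]$ and satisfies Assumption 3, so such an error costs at least $cb_0^{2s}$. Averaging over segments completes the proof. ∎
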